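# A Short Proof of Exact Topology Learning in Radial Dynamical Systems with Unreliable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random delays, lost packets and sensor noise create false links in a network inferred from time series. Subramanian, Deka, Talukdar, Lamperski and Salapaka showed that a bidirectional tree network can still be learned exactly if every corrupt node is at least three hops from the leaves and from the other corrupt nodes. We give a short, self-contained proof of their theorem. It rests on one matrix identity and one separation lemma, and it needs no induction. We also state the phase condition that the original argument uses implicitly. The condition holds for almost all couplings, and the original algorithms fail without it.

## I. Introduction

Power grids, thermal networks and consensus networks consist of agents that influence one another in both directions. Their wiring must often be inferred from passive measurements, some of which are unreliable.

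For linear dynamics and perfect data, the inverse power spectral density (PSD) reveals the moral graph [2]. The moral graph of a bidirectional tree is its square, and the recovery of a tree from its square goes back to Ross and Harary [3]. The false links can be removed by graph separation [4] or by a phase test [5]. Trees with hidden nodes are treated in [6] and [7]. The additional links caused by corrupt data are located in [8].

In [1], these tools are combined into two algorithms. The first detects the corrupt nodes, and the second, called *hide and learn*, recovers the tree. The main result, [1, Theorem 4], asserts that the recovery is exact. Its proof adds the corrupt nodes one at a time and tracks matrix entries through two inductions. It also imports the support theorem of [8], which takes a third induction, and two results from [6] whose proofs are omitted there.

*Our contribution:* We prove this theorem for the same systems and algorithms, under the same three-hop hypothesis, without using any of those results. Two observations shorten the proof.

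1. The block of the clean inverse PSD indexed by the corrupt nodes is diagonal. All corruptions can therefore be handled at once, and one formula describes both corrupting and hiding these nodes (Lemma 1). This extends the Schur complement computation for hidden nodes in [6, Lemma 3.1], and it replaces all three inductions.
2. No inferred link jumps over a tree edge whose ends are uncorrupted (Lemma 2). This is the separation idea of [4], [6]. Here it also justifies the clique test used for detection.

The results of [1] exclude pathological parameters, described there as a set of measure zero. We make the exclusions explicit. One is the customary absence of cancellations. The other is a phase condition, which we prove to be necessary, so imposing it loses no case in which the theorem is true. We also prove that both hold for almost all couplings.

Section II sets up the model, and Section III computes the effect of corruption. Section IV contains the algorithms and the main theorem. Section V gives an example, and Section VI concludes.

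### Notation

Spectra and transfer functions are evaluated at $z=e^{\iota\omega}$. Relations between them hold for almost every $\omega\in(-\pi,\pi]$, and $f\not\equiv0$ means that $f$ does not vanish almost everywhere.

A function $f$ has *constant phase* if $f=e^{\iota\theta}|f|$ for a fixed $\theta$. It is *definite* if $f>0$ or $f<0$ throughout. Multiplying $f$ by a definite function affects neither whether $f\not\equiv0$ nor whether its phase is constant.

The *support graph* of a Hermitian matrix function $J$ joins distinct $i,j$ when $J_{ij}\not\equiv0$. The graph $G-X$ is obtained from $G$ by deleting the nodes in $X$.

## II. Preliminaries

### A. Generative Model

After discretization, the agents $i\in V$ obey

$$P_i(z)x_i=\sum_{j\ne i}b_{ij}(x_j-x_i)+w_i. \tag{1}$$

Here $P_i$ is a real rational function and the couplings $b_{ij}$ are real. The $w_i$ are real, independent, zero-mean, wide-sense stationary processes with positive PSDs $1/\rho_i$.

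Put $S_i=P_i+\sum_{j\neq i}b_{ij}$. Then (1) reads $Mx=w$, where $M_{ii}=S_i$ and $M_{ij}=-b_{ij}$. We assume that the model is well posed, so that $M$ is invertible.

### B. Graphical Representation

The system is *radial*: there is a tree $T=(V,A)$ such that $b_{ij}\neq0$ exactly when $i-j\in A$. The words *edge*, *neighbor* and *hop* refer to $T$. Let $L$ be the set of leaves. Two distinct nodes are *kins* if they are at most two hops apart, and $B(i)$ consists of $i$ and its kins.

As in [1, proof of Lemma 1], every node is assumed to have a two-hop neighbor. This excludes only stars, and it follows from Assumption 1 below whenever some node is corrupt.

### C. Inverse Power Spectra from Perfect Data

The matrix $K=\Phi_{xx}^{-1}=M^*\operatorname{diag}(\rho_i)M$ is positive definite. Multiplying out gives, for $i\ne j$,

$$K_{ij}=\begin{cases}-b_{ij}\rho_i\overline{S_i}-b_{ji}\rho_jS_j,& i-j\in A,\\ b_{ki}b_{kj}\rho_k,& i-k-j\text{ is a path in }T,\\ 0,&i,j\text{ are not kins.}\end{cases} \tag{2}$$

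In particular, every two-hop entry is definite.

## III. Uncertainty Description

### A. Corruption of Power Spectra

Let $Y$ be the unknown set of corrupt nodes, and call the nodes of $V_o=V\setminus Y$ *observed*. The corruption model of [1] covers random delays, packet drops and noisy filtering. It states that the measurements $u$ have PSD

$$\Phi_{uu}=H\Phi_{xx}H^*+\operatorname{diag}(d_i),\qquad H=\operatorname{diag}(h_i). \tag{3}$$

Here $h_i=1$ and $d_i=0$ for $i\in V_o$, while $h_l\ne0$ and $d_l>0$ for $l\in Y$.

**Assumption 1.** Each corrupt node is at least three hops from every leaf and from every other corrupt node.

This assumption is in force throughout. It implies that each $l\in Y$ has at least two neighbors, none of which is a leaf. Hence any two neighbors $q,r$ of $l$ extend to a path $p-q-l-r-s$, and $l$ is the only corrupt node on that path.

### B. Structure of the Inverse Power Spectra

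Write $J=\Phi_{uu}^{-1}$ and $J^o=\Phi_{oo}^{-1}$, where $\Phi_{oo}$ is the PSD of the observed nodes alone.

**Lemma 1.** *For all $i,j\in V$,*

$$\overline{h_i}\,J_{ij}\,h_j=K_{ij}-\sum_{l\in Y}c_lK_{il}K_{lj},\qquad c_l=\frac1{K_{ll}+|h_l|^2/d_l}>0. \tag{4}$$

*For $i,j\in V_o$, the same expression with $c_l=1/K_{ll}$ equals $J^o_{ij}$. In particular:*

*(a) If $i\in L\cup Y$, then $J_{ij}=\gamma_iK_{ij}$ for all $j\ne i$. Here $\gamma_i=1$ for a leaf, and $\gamma_i=(1-c_iK_{ii})/\overline{h_i}\ne0$ for a corrupt node.*

*(b) If $l\in Y$ lies strictly between $i,j\in B(l)$ in $T$, then $J_{ij}=K_{ij}-c_lK_{il}K_{lj}$, and likewise for $J^o_{ij}$.*

*Proof.* Let $E$ consist of the columns of the identity indexed by $Y$, and let $\Delta=\operatorname{diag}(d_l/|h_l|^2)_{l\in Y}$. The Woodbury and block inversion formulas [9, §0.7] give

$$H^*JH=(K^{-1}+E\Delta E^{\mathsf T})^{-1}=K-KE(\Delta^{-1}+K_{YY})^{-1}E^{\mathsf T}K,$$

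$$J^o=K_{V_oV_o}-K_{V_oY}K_{YY}^{-1}K_{YV_o}.$$

No two corrupt nodes are kins, so $K_{YY}$ is diagonal. This proves both formulas.

In (a), we have $K_{il}=0$ for all $l\in Y\setminus\{i\}$, so the right side of (4) is $\overline{h_i}\gamma_iK_{ij}$. This vanishes if $j$ is corrupt, and otherwise $h_j=1$.

In (b), both $i$ and $j$ are observed. For any other corrupt node $m$, one of the paths from $m$ to $i$ and from $m$ to $j$ passes through $l$. That path has length at least four, so $K_{im}K_{mj}=0$. ∎

### C. The Inferred Graphs

**Definition 1 (Perturbed graph).** Two distinct nodes are *linked* in $G^U$ if they are kins or if both belong to $B(l)$ for some $l\in Y$.

As in [1], we exclude accidental cancellations between kins. See [1, Remark 1], and see [8, Remark 4] and [6, Remark 3] for the matrices $J$ and $J^o$.

**Assumption 2.** If $i,j$ are kins, then $J_{ij}\not\equiv0$. If both are also observed, then $J^o_{ij}\not\equiv0$.

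**Proposition 1.** *Under Assumption 2, the support graphs of $J$ and $J^o$ are $G^U$ and $G^U-Y$, respectively.*

*Proof.* For an unlinked pair, every term on the right side of (4) vanishes. Kins are covered by Assumption 2.

There remain the pairs $i,j\in B(l)$ that are at least three hops apart. Then $l$ lies strictly between them, and one of them, say $j$, is two hops from $l$. By Lemma 1(b), the entry is $-c_lK_{il}K_{lj}$, a definite multiple of $K_{il}$. Finally, $K_{il}\not\equiv0$ by Assumption 2 and Lemma 1(a). ∎

## IV. Exact Topology Learning

Both algorithms rely on the following property of the perturbed graph.

**Lemma 2.** *Let $p,q$ be distinct observed nodes.*

*(a) If $p-q\in A$, every link between the two sides of this edge in $T$ has $p$ or $q$ as an endpoint.*

*(b) If $p-q\notin A$, then $G^U-(Y\cup\{p,q\})$ is connected.*

*Proof.* (a) Let $X_p$ and $X_q$ be the two sides, with $p$ and $q$ removed. Every $i\in X_p$ is at least three hops from every $j\in X_q$, so $i$ and $j$ are not kins. A corrupt node also lies in $X_p$ or $X_q$, so it cannot be within two hops of both $i$ and $j$.

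(b) Take two nodes outside $Y\cup\{p,q\}$, and list the nodes of the path joining them in $T$. Strike out $p$ and $q$ if they occur. They were not consecutive, so any two consecutive survivors are kins, and hence are not both corrupt. Now strike out each corrupt node $l$. Its predecessor and successor belong to $B(l)$, so they are linked. What remains is a path in $G^U-(Y\cup\{p,q\})$. ∎

The algorithms also test phases. In [1], the entries below are taken to have non-constant phase because they are non-constant functions. That inference can fail, so we state the requirement separately.

**Definition 2 (Phase condition).** The phase condition holds if

- **(P1)** $K_{ij}$ has non-constant phase for each edge $i-j$ with $i\in L\cup Y$, and
- **(P2)** $J_{qr}$ has non-constant phase for any two distinct neighbors $q,r$ of a corrupt node.

### A. Corruption Detection

A node is *simplicial* in a graph if it forms a clique together with all nodes adjacent to it.

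**Lemma 3.** *The simplicial nodes of $G^U$ are exactly those in $L\cup Y$. Each of them is linked only to its kins.*

*Proof.* A node $i\in L\cup Y$ belongs to no $B(l)$ with $l\in Y\setminus\{i\}$, so it is linked only to its kins. If $i$ is corrupt, $B(i)$ is a clique by definition. If $i$ is a leaf, $B(i)$ is a clique because all its nodes are within one hop of the neighbor of $i$.

Now let $i\notin L\cup Y$. Since $i$ has a two-hop neighbor, it has a non-leaf neighbor. If that neighbor is corrupt, any other neighbor of $i$ lies outside $L\cup Y$ by Assumption 1. In either case $i$ has a neighbor $q\notin L\cup Y$. Extend this edge to a path $j-i-q-k$. Both $j$ and $k$ are linked to $i$, but by Lemma 2(a) they are not linked to each other. ∎

> **Algorithm 1** (Detection [1]). For each simplicial node $i$ of the support graph of $J$:
>
> 1. Let $\epsilon_i$ be the set of links $i-j$ for which $J_{ij}$ has non-constant phase.
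> 2. If $|\epsilon_i|\ge2$, declare $i$ corrupt. Otherwise declare $i$ a leaf and add $\epsilon_i$ to the initially empty set $\mathcal E_L$.

**Theorem 1.** *Under Assumptions 1 and 2 and (P1), Algorithm 1 returns $Y$, $L$, and the set $\mathcal E_L$ of edges incident to leaves.*

*Proof.* By Proposition 1 and Lemma 3, the algorithm examines exactly the nodes $i\in L\cup Y$. For these nodes, $J_{ij}=\gamma_iK_{ij}$ by Lemma 1(a).

If $i$ is a leaf, then $\gamma_i=1$. By (2) and (P1), the set $\epsilon_i$ consists of the one edge at $i$.

If $i$ is corrupt, it has at least two neighbors and at least two two-hop neighbors. When $\gamma_i$ has constant phase, (P1) puts the links to its neighbors in $\epsilon_i$. Otherwise the links to its two-hop neighbors $j$ are in $\epsilon_i$, because $K_{ij}$ is definite. In both cases $|\epsilon_i|\ge2$. ∎

### B. Hide and Learn Algorithm

> **Algorithm 2** (Hide and learn [1]). Take $Y$, $L$ and $\mathcal E_L$ from Algorithm 1.
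>
> 1. Form the support graph $G_o$ of $J^o$.
> 2. Let $\Theta$ be the graph on $V_o$ consisting of $\mathcal E_L$ and every link $p-q$ of $G_o$ such that $p,q\notin L$ and $G_o-\{p,q\}$ is disconnected.
> 3. Consider all ordered tuples $(p,q,l,r,s)$ in which $l\in Y$, and $p-q$ and $r-s$ are edges in different components of $\Theta$. Accept a tuple if its nodes form a clique in the support graph of $J$ and $J_{ps}$ has constant phase.
> 4. Return $\Theta$ together with $q-l$ and $l-r$ for every accepted tuple.

Step 3 follows [1, Lemma 4]. The pseudocode in [1] omits the phase symbol in this test.

The main theorem follows. Its forward direction is [1, Theorem 4], together with the correctness of the detection stage. The proof is completed in the Appendix.

**Theorem 2.** *Consider a radial system satisfying Assumptions 1 and 2. If the phase condition holds, then Algorithm 1 returns the corrupt nodes, the leaves and the leaf edges, and Algorithm 2 returns $T$. Conversely, if both outputs are correct, then the phase condition holds.*

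### C. The Exceptional Parameters

The next result is not needed for Theorem 2. It confirms that the excluded parameters have measure zero.

**Proposition 2.** *Fix $T$, $Y$ and the functions $P_i,\rho_i,h_l,d_l$, with no $P_i$ real-valued on the unit circle. The couplings $b\in\mathbb R^{2|A|}$ for which Assumption 2 or the phase condition fails lie in a Lebesgue null set. For the phase condition, this set can be chosen independently of $h_l$ and $d_l$.*

*Proof.* The signals are real, so each entry satisfies $f(-\omega)=\overline{f(\omega)}$. An entry of constant phase is therefore real. It suffices to show that, for almost every $b$, the following are nonzero at almost every frequency:

1. $\operatorname{Im}K_{ij}$, for each edge $i-j$;
2. $\operatorname{Im}(K_{ql}K_{lr})$, for each path $q-l-r$ with $l\in Y$;
3. $J_{ij}$ and $J^o_{ij}$, for observed kins with no corrupt node between them.

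Indeed, item 1 gives (P1). With (2) and Lemma 1(a), it also gives Assumption 2 for pairs containing a corrupt node. Since $K_{qr}$ is real, item 2 and Lemma 1(b) make $J_{qr}$ and $J^o_{qr}$ non-real. This gives (P2), and Assumption 2 for these pairs. Item 3 covers the remaining kins. Items 1 and 2 do not involve $h_l$ or $d_l$.

By Fubini's theorem, we may fix a frequency at which every $\operatorname{Im}P_i\ne0$. Through (2) and (4), each listed quantity is a rational function of $b$. It is defined for all real $b$, since $K_{ll}\ge\rho_l(\operatorname{Im}P_l)^2>0$. Such a function vanishes either identically or only on a null set, so we need only exclude the first possibility.

Item 1 equals $b_{ij}\rho_i\operatorname{Im}P_i-b_{ji}\rho_j\operatorname{Im}P_j$, a nonzero linear form.

For item 2, set $b_{lq}=1$, $b_{rl}=t$, and all other couplings to zero. Then $K_{ql}K_{lr}=\rho_l\rho_r\,t(P_l+1)(P_r+t)$. The coefficient of $t^2$ in its imaginary part is $\rho_l\rho_r\operatorname{Im}P_l\ne0$.

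For item 3, set the couplings on all edges at corrupt nodes to zero. Both entries reduce to $K_{ij}$, which is a nonzero polynomial in the remaining couplings by item 1 or (2). ∎

**Remark 1.** In [1], $P_i$ is the discretization of $\sum_{m\ge1}a_{m,i}\,d^m/dt^m$. Under Euler or bilinear discretization, it is real on the unit circle only for coefficients in a proper subspace. Thus, for fixed noise and corruption spectra, Assumption 1 alone gives exact recovery for almost all system parameters $(a,b)$.

## V. Example

We show that the phase condition can fail even when Assumptions 1 and 2 hold and Algorithm 1 succeeds. Take the chain $1-2-\cdots-7$ with unit couplings, $P_i=1-z^{-1}$ and $Y=\{4\}$. Let

$$w_i[t]=n_i[t]-n_i[t-1],\qquad u_4[t]=x_4[t-1]+\zeta[t].$$

The $n_i$ and $\zeta$ are independent white noises. The variance is $1/2$ for $n_1$ and $n_7$, and $1$ for the others. Differencing the noise cancels the pole at $z=1$, so $x$ has finite variance.

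Put $\rho=1/(2-2\cos\omega)$ and $\kappa=6-2\cos\omega$. Every two-hop entry of $K$ equals $\rho$, and

$$\operatorname{Im}K_{12}=\operatorname{Im}K_{76}=\rho\sin\omega,\qquad K_{23}=K_{34}=K_{45}=K_{56}=-\rho\kappa,\qquad K_{44}=\rho(12-6\cos\omega).$$

By Lemma 1, Assumption 2 needs checking only at $(2,3)$, $(5,6)$ and $(3,5)$. The first two entries equal $-\rho\kappa(1-c_4\rho)$, and the third equals $\rho(1-c_4\rho\kappa^2)$. At $\omega=\pi$ we have $\kappa=8$, while $c_4\rho$ is $1/22$ for $J$ and $1/18$ for $J^o$. Hence none of these entries vanishes identically.

The leaf edges satisfy (P1), and $\gamma_4$ has the non-constant phase of $z^{-1}$. The proof of Theorem 1 therefore shows that Algorithm 1 is correct. However, $J_{36}=c_4\rho^2\kappa>0$. Algorithm 2 accepts $(3,2,4,5,6)$ and returns the false edge $2-4$.

**Remark 2.** A different placement test avoids this failure. For a tuple that passes the clique test, and for $i\in\{p,q\}$ and $j\in\{r,s\}$, Lemma 1 gives

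$$\frac{J_{ij}}{J_{il}J_{lj}}=\frac1{|\gamma_l|^2}\left(\frac{K_{ij}}{K_{il}K_{lj}}-c_l\right)$$

wherever the denominators are nonzero. Here $K_{ij}\neq0$ exactly when both $i$ and $j$ are neighbors of $l$. Thus three of the four ratios coincide, and the fourth identifies the true edges. For rational spectra satisfying Assumption 2, this test recovers $T$ from a correct output of Algorithm 1 with no phase condition.

## VI. Conclusion

Corrupt nodes that are at least three hops apart contribute separate rank-one terms to the inverse PSD. This fact and one separation lemma prove the exact learning theorem of [1]. The same argument shows that, in the absence of cancellations, the two algorithms succeed precisely when the phase condition holds.

## Appendix: Proof of Theorem 2

In both directions, the output of Algorithm 1 is correct: by Theorem 1 in the forward direction, and by hypothesis in the converse. We determine when Algorithm 2 then returns $T$.

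*Edges between observed nodes:* By Proposition 1, $G_o=G^U-Y$. Let $p,q$ be distinct observed non-leaves. If $p-q\notin A$, then $G_o-\{p,q\}$ is connected by Lemma 2(b).

If $p-q\in A$, then $p$ and $q$ are linked, and each side of this edge contains a leaf of $T$. These two leaves are observed and differ from $p,q$. By Lemma 2(a), they are disconnected in $G_o-\{p,q\}$. Since $\mathcal E_L$ supplies the leaf edges, $\Theta=T-Y$.

*The clique test:* By Lemma 3, a tuple $(p,q,l,r,s)$ in Step 3 passes the clique test exactly when $p,q,r,s\in B(l)$. Each of its two edges then joins a neighbor of $l$ to a two-hop neighbor of $l$. The two neighbors are distinct, because the edges lie in different components of $\Theta$.

Conversely, the end edges of any path $p-q-l-r-s$ with $l\in Y$ lie in $B(l)$ and in different components of $T-Y$. The tuples that pass are therefore exactly these paths and their variants obtained by swapping $p$ with $q$, or $r$ with $s$, or both.

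*Placement of corrupt nodes:* Fix such a path $p-q-l-r-s$. Lemma 1(b) and (2) give

$$J_{ps}=-c_lK_{pl}K_{ls},\qquad J_{qs}=-c_lK_{ql}K_{ls},\qquad J_{pr}=-c_lK_{pl}K_{lr},$$

where $c_l$, $K_{pl}$ and $K_{ls}$ are definite. Thus $J_{ps}$ has constant phase, and the unswapped tuple adds the true edges $q-l$ and $l-r$. Every edge at a corrupt node lies on such a path, so all these edges are found.

The three swapped tuples test $J_{qs}$, $J_{pr}$ and $J_{qr}$. Each would add a false edge, $p-l$ or $l-s$, if accepted. By the displayed formulas, all three are rejected exactly when $K_{ql}$, $K_{lr}$ and $J_{qr}$ have non-constant phase.

Hence Algorithm 2 returns $T$ if and only if (P2) holds and (P1) holds at the corrupt nodes. This proves the forward direction. For the converse, it remains to check (P1) at the leaves. A leaf edge $i-j$ enters $\mathcal E_L$ only if $J_{ij}=K_{ij}$ has non-constant phase, so this follows from the correctness of Algorithm 1. ∎
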